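# Beyond Dominant Experts: Sharp Exploitability Bounds for Multi-Agent Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies cloned from a Nash equilibrium of a Markov Game can be far from equilibrium. For $n$ players, cloning error $\epsilon$ and effective horizon $H=1/(1-\gamma)$, Bergerault, Cevher and Mehr (2026) bound the Nash gap by $(2n\epsilon+\delta)H^2$, where $\delta$ measures how far best responses move from the expert. This bound cannot vanish with $\epsilon$ if the expert randomizes at a visited state. We prove a bound that contains both theirs and the known concentrability bound, and that is tight in all its parameters up to a factor $3/\gamma^2$. For completely mixed experts, and for all equilibria of games with noisy actions, it gives a Hölder rate independent of the number of states. For entropy-regularized experts, we prove a sharp Lipschitz bound with no assumption on the game, which confirms that regularization enforces best-response continuity. We also strengthen the PPAD-hardness of the best-case Nash gap to NP-hardness in zero-sum matrix games.

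## 1 Introduction

Imitation learning fits a policy on the states that an expert visits. With one agent, this is enough to recover the expert's value. With several agents, a strategic player can steer the game towards states where the others were poorly fitted. A small training error then says little about the Nash gap, the largest gain available from a unilateral deviation.

Bergerault, Cevher and Mehr (2026), henceforth BCM, ask for bounds on this gap that are *consistent* (they vanish with the imitation error) and *tractable* (they are efficiently computable). Their main guarantee is

$$\operatorname{NashGap}(\pi)\le(2n\epsilon+\delta)H^2. \tag{1}$$

Here $\epsilon$ is the Behavioral Cloning (BC) error, and $\delta$ bounds the distance between best responses and the expert. Dominant strategy experts give $\delta=0$. BCM leave the tightness of (1) open. They also argue, from intuition and experiments, that regularization should control $\delta$.

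We show that best responses need not stay near the expert. It is enough that reaching rarely visited states costs the deviating player time or, under regularization, entropy. Our contributions are the following.

- In Section 4, we prove that the best-case Nash gap at a given matching error is NP-hard to approximate within any factor. This holds for every fixed error in $(0,2]$, and for zero-sum matrix games.
- Section 5 contains our main theorem,
$$\operatorname{NashGap}(\pi)\le n\epsilon H^2+2H\Big(\tfrac{CH}{2}\big((n-1)\epsilon+\delta\big)\Big)^{\alpha},$$
with a matching lower bound. The constant $C$ compares the expert with a deviation discounted at the faster rate $\gamma^{1/\alpha}$. The case $\alpha=C=1$ implies (1). An expert who plays every action with probability at least $\kappa$ admits $C=1$, $\delta=0$ and $\alpha=\log\gamma/\log(\gamma\kappa)$.
- Section 6 treats arbitrary games at temperature $\tau>0$. For the regularized gap, the unknown term $\delta H^2$ of (1) is replaced by
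$$\tau\log\Big(1+\tfrac{(n-1)H\epsilon}{2\gamma}\big(e^{2\gamma H/\tau}-1\big)\Big).$$
We show that this term is sharp, and we derive an explicit $\delta$.

All results concern finite games with a discounted infinite horizon.

## 2 Previous work

**Imitation with one agent.** A BC error $\epsilon$ can cost order $\epsilon H^2$ in value, and no more (Ross & Bagnell, 2010). Foster et al. (2024) refine the horizon dependence under the logarithmic loss.

**Imitation with several agents.** Tang et al. (2024) show that exact occupancy matching can leave a gap of order $H$. They obtain guarantees when the expert's occupancy is bounded below. Freihaut et al. (2025a) weaken this to a bound $\mathcal C_{\max}$ on the occupancy ratio between best responses and the expert, and we use their decomposition of the Nash gap. Freihaut et al. (2025b) show that $\mathcal C_{\max}$ cannot be avoided in the worst case. Our main theorem contains the error-to-gap bounds of both Freihaut et al. (2025a) and BCM. Viano et al. (2026) give a feature-level coefficient for linear games, which is not comparable with our conditions.

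**Overlap and regularization.** In off-policy evaluation, trading per-step overlap against mixing gives polynomial rates with problem-dependent exponents (Hu & Wager, 2023; Mehrabi & Wager, 2024). Our exponent $\alpha$ reflects a similar trade-off. Exponentiating the soft Bellman equation, as we do in Section 6, is familiar from Todorov (2006). Chen et al. (2026) study offline learning in KL-regularized games under unilateral concentrability, which we do not assume.

**Computational barriers.** Many questions about the set of equilibria are NP-hard (Conitzer & Sandholm, 2002). In zero-sum games this includes finding a sparsest equilibrium (Babichenko et al., 2013). The quantity studied in Section 4 is due to BCM.

## 3 Preliminaries

### 3.1 Markov Games

A game has $n\ge2$ players, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, transitions $P$, rewards $r_i(s,a)\in[-1,1]$, an initial distribution $\nu_0$ and a discount factor $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$ and assume $A:=\max_i|\mathcal A_i|\ge2$.

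Policies are stationary, and joint policies are products. The value of player $i$ is $V_i^\pi(s)=\mathbb E_\pi[\sum_t\gamma^tr_i(s_t,a_t)\mid s_0=s]$. Distributions are row vectors, so $\nu f=f(\nu)$ denotes the mean of $f$ under $\nu$.

A *sub-policy* is a function $c(a|s)\ge0$ whose *deficit* $1-\sum_ac(a|s)$ is nonnegative. The deficit of a product is at most the sum of the deficits of its factors. The deficit of the pointwise minimum of two policies is their total variation distance.

A joint sub-policy induces the matrix $P_c(s,s')=\sum_ac(a|s)P(s'|s,a)$. The occupancy measures of a policy are $\mu_\pi=(1-\gamma)\sum_t\gamma^t\nu_0P_\pi^t$ and $\rho_\pi(s,a)=\mu_\pi(s)\pi(a|s)$.

### 3.2 Exploitability

A best response of player $i$ to $\pi_{-i}$ is a policy $\sigma$ maximizing $V_i^{\sigma,\pi_{-i}}(\nu_0)$. We define

$$\operatorname{NashGap}(\pi)=\max_i\max_\sigma\big(V_i^{\sigma,\pi_{-i}}(\nu_0)-V_i^\pi(\nu_0)\big).$$

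The Nash equilibria are the policies with gap zero. The gap never exceeds $2H$.

### 3.3 Imitation errors

Given an expert $\pi^E$, we write $P_E=P_{\pi^E}$, $\mu^E=\mu_{\pi^E}$ and $\langle f\rangle=\mu^Ef$. The support $\mathcal S^+$ of $\mu^E$ contains that of $\nu_0$ and is closed under $P_E$. Since $\mu^E=(1-\gamma)\nu_0+\gamma\mu^EP_E$, every function $f$ satisfies

$$\nu_0f=H\langle f-\gamma P_Ef\rangle. \tag{2}$$

For a learned policy $\pi$, let $h_j(s)=\frac12\|\pi_j(\cdot|s)-\pi_j^E(\cdot|s)\|_1$. Define $h_{-i}$ in the same way from $\pi_{-i}$, so that $h_{-i}\le\sum_{j\ne i}h_j$. The BC error is $\epsilon_{\rm BC}=2\max_j\langle h_j\rangle$.

## 4 Intractability of Tight Lower Bounds in Zero-Sum Games

We begin with the smallest exploitability compatible with a given matching error.

**Definition 1 (Tight Nash gap lower bound; BCM).** Let $m_\rho(G,\epsilon)$ be the minimum of $\operatorname{NashGap}(\pi)$ over all policies $\pi$ such that $\|\rho_\pi-\rho_{\pi^E}\|_1=\epsilon$ for some Nash equilibrium $\pi^E$ of $G$.

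Theorem 3 of BCM states that $m_\rho$ is PPAD-hard to compute in general bimatrix games, by a reduction from finding an equilibrium. We show that it is NP-hard even where equilibria can be found by linear programming.

**Theorem 1.** *Fix a rational $\epsilon\in(0,2]$. Given a one-state two-player zero-sum game $G$ with $m+1$ columns, it is NP-hard to distinguish $m_\rho(G,\epsilon)=0$ from $m_\rho(G,\epsilon)\ge\epsilon^2/(32m^2)$.*

*Proof outline.* We encode a set system so that every optimal column strategy puts mass on each set. Two equilibria are then at distance $\epsilon$ exactly when there are two disjoint hitting sets. The full proof is in Appendix A. ∎

An NP oracle solves every problem in PPAD, so Theorem 1 implies the result of BCM. It also excludes every multiplicative approximation in polynomial time unless P = NP.

## 5 Sharp Exploitability Upper Bounds from Discounted Coverage

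We now turn to worst-case guarantees.

### 5.1 From continuity to coverage

BCM call a game $\delta$-continuous at $\pi^E$ if, for each $\eta>0$, the condition $2\langle h_{-i}\rangle\le\eta$ forces $\langle\|\sigma-\pi_i^E\|_1\rangle\le\delta(\eta)$ for every best response $\sigma$ to $\pi_{-i}$. One may then use $\delta=\delta((n-1)\epsilon)$ in (1). (They write $\delta(\epsilon)$, which is the same for two players.)

This notion gives no consistent bound for mixed experts. Suppose $\pi_i^E$ randomizes at some $s\in\mathcal S^+$, and replace it at $s$ by the least likely action in its support. The new policy uses only state-action pairs that the expert uses, so it is still a best response to $\pi^E_{-i}$. Hence $\delta(\eta)\ge\mu^E(s)$ for all $\eta>0$.

Our condition allows best responses to differ from the expert at every state. For $\alpha\in(0,1]$ and a joint sub-policy $c$, put

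$$\mu_c^{(\alpha)}=(1-\gamma)\sum_{t\ge0}\gamma^{t/\alpha}\,\nu_0P_c^t.$$

**Definition 2 (Discounted coverage).** Let $\alpha\in(0,1]$, $C\ge1$ and $\delta\ge0$. A policy $\sigma$ of player $i$ is *$(\alpha,C,\delta)$-covered* if there is a sub-policy $\sigma'\le\sigma$, with deficit $d$, such that

$$2\langle d\rangle\le\delta\qquad\text{and}\qquad\mu^{(\alpha)}_{\sigma'\times\pi^E_{-i}}\le C\mu^E.$$

Both earlier conditions are cases of $\alpha=1$:

- If $\langle\|\sigma-\pi_i^E\|_1\rangle\le\delta$, then $\sigma$ is $(1,1,\delta)$-covered, with $\sigma'=\min(\sigma,\pi_i^E)$.
- If $\mu_{\sigma,\pi^E_{-i}}\le\mathcal C_{\max}\,\mu^E$, then $\sigma$ is $(1,\mathcal C_{\max},0)$-covered, with $\sigma'=\sigma$.

The condition becomes weaker as $\alpha$ decreases.

### 5.2 The main bound

**Theorem 2.** *Let $\pi^E$ be a Nash equilibrium, and let $\pi$ have BC error at most $\epsilon$.*

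*(a) If every player $i$ has an $(\alpha,C,\delta)$-covered best response to $\pi_{-i}$, then*

$$\operatorname{NashGap}(\pi)\le n\epsilon H^2+2H\Big(\tfrac{CH}{2}\big((n-1)\epsilon+\delta\big)\Big)^{\alpha}.$$

*(b) If every player $i$ has a best response $\sigma$ to $\pi_{-i}$ with $\langle\|\sigma-\pi_i^E\|_1\rangle\le\delta$, then $\operatorname{NashGap}(\pi)\le(n\epsilon+\delta)H^2$.*

The usual argument propagates a value difference along the dynamics. We propagate a power of it, which raises the discount factor to the same power.

**Lemma 1.** *Let $\pi',\pi''$ be joint policies, and let $c\le\min(\pi',\pi'')$ be a sub-policy with deficit $h$. For all $i$ and $\alpha\in(0,1]$,*

$$V_i^{\pi'}(\nu_0)-V_i^{\pi''}(\nu_0)\le2H\big(H\,\mu_c^{(\alpha)}h\big)^\alpha.$$

*If also $c\le\pi^E$, the difference is at most $2H^2\langle h\rangle$.*

*Proof.* Let $D=V_i^{\pi'}-V_i^{\pi''}$. In the two Bellman equations, split each policy into $c$ and a remainder of mass $h$. Action values lie in $[-H,H]$, so $D\le2Hh+\gamma P_cD$. The function $f=\max(D,0)/(2H)$ therefore satisfies

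$$f(s)\le h(s)\cdot1+\sum_{s'}P_c(s,s')\cdot\gamma f(s').$$

The weights $h(s)$ and $P_c(s,\cdot)$ sum to one. Jensen's inequality gives

$$f^{1/\alpha}\le h+\gamma^{1/\alpha}P_cf^{1/\alpha}.$$

Iterating, we get $\nu_0f^{1/\alpha}\le H\mu_c^{(\alpha)}h$. Jensen's inequality also gives $\nu_0f\le(\nu_0f^{1/\alpha})^\alpha$, which proves the first claim. For the second, take $\alpha=1$ and use $\mu_c^{(1)}\le\mu^E$. ∎

*Proof of Theorem 2.* Fix $i$, and let $\sigma$ be the best response provided by the hypothesis. All values are taken at $\nu_0$.

(a) The gain of player $i$ equals

$$\big(V_i^{\sigma,\pi_{-i}}-V_i^{\sigma,\pi^E_{-i}}\big)+\big(V_i^{\sigma,\pi^E_{-i}}-V_i^{\pi^E}\big)+\big(V_i^{\pi^E}-V_i^\pi\big).$$

The middle term is nonpositive because $\pi^E$ is an equilibrium. The last term is at most $n\epsilon H^2$, by Lemma 1 with $c=\min(\pi,\pi^E)$.

For the first term, take $c=\sigma'\times\min(\pi_{-i},\pi^E_{-i})$, whose deficit $h$ is at most $d+h_{-i}$. Since $c\le\sigma'\times\pi^E_{-i}$, coverage gives

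$$\mu_c^{(\alpha)}h\le C\langle d+h_{-i}\rangle\le\tfrac C2\big(\delta+(n-1)\epsilon\big).$$

Lemma 1 now yields the bound.

(b) Compare $(\sigma,\pi_{-i})$ directly with $\pi$, using $c=\min(\sigma,\pi_i,\pi_i^E)\times\min(\pi_{-i},\pi^E_{-i})$. Then $c\le\pi^E$, and its deficit is at most $\frac12\|\sigma-\pi_i^E\|_1+\sum_jh_j$. The second claim of Lemma 1 applies. ∎

### 5.3 Mixed experts and noisy games

Coverage can often be checked without knowing the rewards or any occupancy measure.

**Definition 3 ($\kappa$-dominance).** For $\kappa\in(0,1]$, a Nash equilibrium $\pi^E$ is *$\kappa$-dominant* if, for every $i$ and every $\pi_{-i}$, some best response $\sigma$ satisfies $\kappa\sigma\le\pi_i^E$ on $\mathcal S^+$.

A dominant strategy equilibrium is $1$-dominant. Any equilibrium that gives each individual action probability at least $\kappa$ on $\mathcal S^+$ is $\kappa$-dominant.

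**Corollary 1.** *Let $\pi^E$ be a Nash equilibrium and $\kappa\in(0,1]$. Assume one of the following:*

1. *$\pi^E$ is $\kappa$-dominant;*
2. *$\kappa P(s'|s,a_i,a_{-i})\le P(s'|s,a_i',a_{-i})$ for all $i,s,s',a_i,a_i',a_{-i}$.*

*Then every $\pi$ with BC error at most $\epsilon$ satisfies*

$$\operatorname{NashGap}(\pi)\le n\epsilon H^2+2H\Big(\frac{(n-1)H\epsilon}{2}\Big)^{\alpha},\qquad\alpha=\frac{\log\gamma}{\log(\gamma\kappa)}.$$

*Proof.* In either case, some best response $\sigma$ satisfies $\kappa P_{\sigma\times\pi^E_{-i}}(s,\cdot)\le P_E(s,\cdot)$ for all $s\in\mathcal S^+$. By induction, $\kappa^t\nu_0P^t_{\sigma\times\pi^E_{-i}}\le\nu_0P_E^t$. Since $\gamma^{1/\alpha}=\gamma\kappa$, the policy $\sigma$ is $(\alpha,1,0)$-covered. ∎

Condition 2 holds with $\kappa=\beta/A$ if the environment independently replaces each player's action by a uniform one with probability $\beta$. In such a game, every equilibrium has a consistent bound in closed form.

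Neither earlier approach gives Corollary 1. Bound (1) is inconsistent for mixed experts. The coefficient $\mathcal C_{\max}$ is unbounded over $\kappa$-dominant experts when $\kappa<1$: it is at least $\kappa^{-k}$ in the games of Appendix B, where $k$ can be arbitrarily large.

### 5.4 Tightness

**Theorem 3.** *Fix $n\ge2$, $\gamma\in(0,1)$, $\alpha\in(0,1]$, $C\ge1$, and $\epsilon,\delta\ge0$ not both zero. Put $p=\min\{1,\frac{CH}2((n-1)\epsilon+\delta)\}$.*

*(a) Some instance satisfying the hypotheses of Theorem 2(a) has $\operatorname{NashGap}(\pi)\ge2\gamma^2Hp^\alpha$. If $C=1$ and $\delta=0$, its expert is $\kappa$-dominant for $\kappa=\gamma^{1/\alpha-1}$.*

*(b) Some instance satisfying the hypotheses of Theorem 2(b) has $\operatorname{NashGap}(\pi)\ge\gamma\min\{2H,(n\epsilon+\delta)H^2\}$. If $\delta=0$, its expert is a dominant strategy equilibrium.*

*Both games have two actions per player, and are zero-sum when $n=2$.*

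*Proof outline.* The opponents err at the end of a corridor of length $k$. The expert crosses it with probability $\kappa^k/C$, while a deviating player crosses it surely. The error is therefore weighted by $(\gamma\kappa)^k/C$, but the gain is weighted by $\gamma^k$. The full proof is in Appendix B. ∎

If $p<1$, then $n\epsilon H^2\le4Hp$. Together with the trivial bound $2H$, Theorem 2(a) thus gives $\operatorname{NashGap}(\pi)\le6Hp^\alpha$. The worst-case gap lies between $2\gamma^2Hp^\alpha$ and $6Hp^\alpha$ for all parameter values. In particular, the exponent in Corollary 1 is optimal for $\kappa$-dominant experts. Part (b) determines the best possible form of (1) up to a factor $\gamma$.

## 6 Unconditional Upper Bounds from Entropy Regularization

Under regularization, a player pays for every departure from the expert. This cost restores a linear rate in every game.

### 6.1 Regularized equilibria

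For $\tau>0$, let $V^\pi_{i,\tau}$ be the value for the reward $r_i-\tau\operatorname{KL}(\pi_i(\cdot|s)\,\|\,\mathrm{unif})$. This is the usual entropy bonus, up to a constant. Define $\operatorname{NashGap}_\tau$ from these values, and call its zeros *$\tau$-equilibria*. The penalty lies in $[0,\tau\log A]$, so

$$\operatorname{NashGap}(\pi)\le\operatorname{NashGap}_\tau(\pi)+\tau H\log A. \tag{3}$$

We use the standard theory of regularized MDPs (Geist et al., 2019). Against a fixed $\pi_{-i}$, the optimal value $W$ of player $i$ takes values in $[-H,H]$ and solves

$$e^{W(s)/\tau}=\frac1{|\mathcal A_i|}\sum_ae^{Q(s,a)/\tau},\qquad Q(s,a)=\sum_b\pi_{-i}(b|s)\Big[r_i(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)W(s')\Big].$$

It is attained by the *soft best response* $\sigma=e^{(Q-W)/\tau}/|\mathcal A_i|$. Any policy that is optimal from $\nu_0$ agrees with $\sigma$ on the states it visits.

Write $W^E,Q^E$ for the same functions against $\pi^E_{-i}$. If $\pi^E$ is a $\tau$-equilibrium, then on $\mathcal S^+$

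$$\pi_i^E=e^{(Q^E-W^E)/\tau}/|\mathcal A_i|\ \ge\ e^{-2H/\tau}/A. \tag{4}$$

### 6.2 A consistent bound for every game

Define

$$L=e^{2\gamma H/\tau}-1,\qquad\Psi(\eta)=\tau\log\Big(1+\frac{LH\eta}{2\gamma}\Big).$$

**Theorem 4.** *Let $\pi^E$ be a $\tau$-equilibrium of any Markov Game, and let $\pi$ have BC error at most $\epsilon$. Then*

$$\operatorname{NashGap}_\tau(\pi)\le n(2+\tau\log A)\,\epsilon H^2+\Psi\big((n-1)\epsilon\big).$$

The right side is $O(\epsilon)$, with a constant depending only on $n,\gamma,\tau$ and $A$. By (3), it also bounds the unregularized gap up to the bias $\tau H\log A$. The main step is an exponential counterpart of Lemma 1.

**Lemma 2.** *If $\pi^E$ is a $\tau$-equilibrium and $2\langle h_{-i}\rangle\le\eta$, then $W(\nu_0)-W^E(\nu_0)\le H^2\eta+\Psi(\eta)$.*

*Proof.* Put $D=W-W^E$, $h=h_{-i}$ and $u=e^{\gamma\max(D,0)/\tau}-1$. Fix $s\in\mathcal S^+$. By (4),

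$$e^{D(s)/\tau}=\sum_a\pi_i^E(a|s)\,e^{(Q-Q^E)(s,a)/\tau}.$$

The sub-policy $c=\min(\pi_{-i},\pi^E_{-i})$ has deficit $h$, so

$$(Q-Q^E)(s,a)\le2Hh(s)+\gamma\sum_{b,s'}c(b|s)P(s'|s,a,b)D(s').$$

Let $\bar u$ be the mean of $u(s')$ when $a\sim\pi_i^E(\cdot|s)$, $b\sim c(\cdot|s)/(1-h(s))$ and $s'\sim P(\cdot|s,a,b)$. If $h(s)=1$, set $\bar u=0$. Since $c\le\pi^E_{-i}$ and $u\ge0$, we have $(1-h(s))\bar u\le P_Eu(s)$.

Apply Jensen's inequality to the exponential over $(b,s')$, and then to the concave map $x\mapsto x^{1-h(s)}$ over $a$. This gives

$$e^{D(s)/\tau}\le e^{2Hh(s)/\tau}(1+\bar u)^{1-h(s)}. \tag{5}$$

The right side is at least one, so (5) also holds with $\max(D,0)$ in place of $D$. Raising it to the power $\gamma$ yields

$$1+u(s)\le(1+L)^{h(s)}(1+\bar u)^{\gamma(1-h(s))}.$$

The weighted AM–GM inequality, with weights $h$, $\gamma(1-h)$ and $(1-\gamma)(1-h)$, now gives

$$u\le Lh+\gamma P_Eu\quad\text{on }\mathcal S^+.$$

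Iterating, $\gamma\nu_0P_Eu\le L\sum_{t\ge1}\gamma^t\nu_0P_E^th\le LH\langle h\rangle$.

Bernoulli's inequality applied to (5) gives $D\le2Hh+\tau\log(1+P_Eu)$ on $\mathcal S^+$. We average over $\nu_0$, using $\nu_0\le H\mu^E$ and the concavity of the logarithm:

$$\nu_0D\le2H^2\langle h\rangle+\tau\log\big(1+LH\langle h\rangle/\gamma\big)\le H^2\eta+\Psi(\eta).\qquad∎$$

*Proof of Theorem 4.* Since $W^E(\nu_0)=V_{i,\tau}^{\pi^E}(\nu_0)$, the gain of player $i$ is

$$\big(W(\nu_0)-W^E(\nu_0)\big)+\big(V_{i,\tau}^{\pi^E}(\nu_0)-V_{i,\tau}^\pi(\nu_0)\big).$$

Lemma 2 with $\eta=(n-1)\epsilon$ bounds the first term. Lemma 3 in Appendix C bounds the second by $(n+1+n\tau\log A)\epsilon H^2$. ∎

Lemma 2 also gives the continuity that BCM anticipated.

**Corollary 2.** *At a $\tau$-equilibrium of any game, if $2\langle h_{-i}\rangle\le\eta$, then the soft best response $\sigma$ to $\pi_{-i}$ satisfies*

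$$\langle\|\sigma-\pi_i^E\|_1\rangle\le\sqrt{\frac{4H^2\eta+2\Psi(\eta)}{\tau H}}.$$

*Proof.* Replacing $\pi_{-i}$ by $\pi^E_{-i}$ in the formula for $Q$, with $W$ fixed, changes it by at most $2Hh_{-i}$. With $D=W-W^E$, equation (4) therefore gives, on $\mathcal S^+$,

$$\tau\operatorname{KL}(\pi_i^E\|\sigma)=D-\sum_a\pi_i^E(a|\cdot)(Q-Q^E)(\cdot,a)\le D-\gamma P_ED+2Hh_{-i}.$$

By (2) and Lemma 2, $\tau H\langle\operatorname{KL}(\pi_i^E\|\sigma)\rangle\le2H^2\eta+\Psi(\eta)$. The inequalities of Pinsker and Jensen finish the proof. ∎

### 6.3 The limits of regularization

The constant $L$ is exponential in $H/\tau$. This cannot be avoided.

**Theorem 5.** *Fix $n\ge2$, $\gamma\in(0,1)$ and $\tau,\epsilon>0$ with $\theta:=(n-1)H\epsilon/(2\gamma)\le1/4$. There is a game with $n+3$ states and two actions per player, a $\tau$-equilibrium, and a policy $\pi$ with BC error $\epsilon$ such that*

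$$\operatorname{NashGap}_\tau(\pi)\ge c_0\,\Psi\big((n-1)\epsilon\big)-(n-1)\epsilon H^2.$$

*Here $c_0=c_0(\gamma,\tau)\ge1/2$, and $c_0\to1$ as $\tau\to0$.*

The proof is in Appendix C. As an example, take $\theta=e^{-\gamma H/\tau}$, with $\tau$ small enough that $\theta\le1/8$. Then $\Psi((n-1)\epsilon)\ge\gamma H$, so an exponentially small BC error leaves a gap of at least $\gamma H/4$.

## 7 Conclusion

Consistent exploitability bounds require neither dominant strategies nor continuous best responses. Discounted coverage gives a Hölder bound that includes the continuity and concentrability bounds, and entropy regularization gives a Lipschitz bound in every game. The matching examples show that accuracy exponential in the horizon can be necessary in both settings.

Our lower bounds concern the worst policy with a given BC error. They do not determine the sample complexity of the best offline learner, which we leave open.

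## Appendix A. Proof of Theorem 1

We reduce from Set Splitting, which is NP-complete (Garey & Johnson, 1979, problem SP4). The input is a set $U$ of size $m\ge2$ and a nonempty family $\mathcal F$ of subsets, each with at least two elements. The question is whether $U$ has a two-coloring under which no $F\in\mathcal F$ is monochromatic.

In a one-state game, the profile $(x,y)$ has occupancy measure $xy^\top$. Its Nash gap is $H\ge1$ times its one-shot gap, so it suffices to treat the one-shot game.

**The game.** Let $\lambda=\epsilon/2$. The columns are $\{0\}\cup U$ and the rows are $\{0,*\}\cup\mathcal F$. The row player maximizes $x^\top My$, where for every distribution $y$,

$$(My)_0=0,\qquad(My)_*=1-\lambda-y_0,\qquad(My)_F=\lambda/m-y(F).$$

These formulas define a matrix with entries in $[-1,1]$.

Let $\bar y_0=1-3\lambda/4$ and $\bar y_v=3\lambda/(4m)$ for $v\in U$. Every row other than $0$ earns at most $-\lambda/(2m)$ against $\bar y$. Hence the value is $0$, and the equilibria are exactly the pairs $(e_0,y^E)$ with $My^E\le0$. Profiles at distance $\epsilon$ from an equilibrium exist, for example $((1-\lambda)e_0+\lambda e_*,y^E)$.

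**If a splitting exists.** For each color, put mass $1-\lambda$ on column $0$ and spread mass $\lambda$ uniformly over that color class. Both strategies satisfy $My\le0$, and their distance is $2\lambda=\epsilon$. Thus $m_\rho(G,\epsilon)=0$.

**If no splitting exists.** Let $(x,y)$ be at distance $\epsilon$ from an equilibrium $(e_0,y^E)$. Put $g=\max_a(My)_a-\min_b(x^\top M)_b$, which is at most twice the Nash gap. The maximum is nonnegative and the minimum is nonpositive. Therefore $My\le g$ and $x^\top M\bar y\ge-g$, which give

$$y_0\ge1-\lambda-g,\qquad y(F)\ge\lambda/m-g\quad(F\in\mathcal F),\qquad1-x_0\le2mg/\lambda.$$

Color $v\in U$ according to whether $y_v>y_v^E$. Some $F$ is monochromatic, and for this set

$$\sum_{v\in F}\min(y_v,y_v^E)=\min\{y(F),y^E(F)\}\ge\lambda/m-g.$$

Two distributions at $\ell_1$ distance $2\lambda$ have common mass $1-\lambda$. Hence

$$1-\lambda=\sum_b\min(x_0y_b,y_b^E)\ge\sum_b\min(y_b,y_b^E)-(1-x_0)\ge1-\lambda+\frac\lambda m-2g-\frac{2mg}\lambda.$$

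Since $2\le2m/\lambda$, we obtain $g\ge\lambda^2/(4m^2)$. The Nash gap is at least $g/2\ge\epsilon^2/(32m^2)$. ∎

## Appendix B. Proof of Theorem 3

As in Tang et al. (2024), the high reward is placed where no single player can reach it alone.

**The game.** There are two absorbing states $z_+$ and $z_-$. For each $j\in[n]$ there is a track $s_{j,0},\dots,s_{j,k+1}$. Each track state has one owner, who chooses *go* or *stop*. Going leads to the next state of the track, or to $z_+$ from the last one. Stopping leads to $z_-$. The actions of non-owners have no effect, and all policies below agree on them.

Player 1 owns the *corridor* states $s_{j,t}$ with $t<k$. Player $j$ owns the *first gate* $s_{j,k}$. The *second gate* $s_{j,k+1}$ belongs to player 1 if $j\ge2$, and to player 2 if $j=1$.

Player 1 receives $+1$ on transitions into $z_+$, including its self-loop, and $-1$ otherwise. Every other player receives the negative of this. Thus always going is dominant for player 1, and always stopping is dominant for the others. Let $\sigma$ be the policy of player 1 that always goes.

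**Proof of (a).** Let $\kappa=\gamma^{1/\alpha-1}$ and $Z=(n-1)\epsilon+\delta$. Let $k$ be the least positive integer with $(\gamma\kappa)^k\le p$. Then $(\gamma\kappa)^{k-1}\ge p$, that is, $\gamma^{k-1}\ge p^\alpha$. The game starts at $s_{j,0}$ with probability $w_j$, where $w_1=\delta/Z$ and $w_j=\epsilon/Z$ for $j\ge2$.

*The expert.* Player 1 goes with probability $\kappa/C$ at each $s_{j,0}$, and with probability $\kappa$ at the other corridor states. This player stops at $s_{1,k}$ and goes at its second gates. The other players always stop. Every track has a gate closed by an opponent of player 1, so this is a Nash equilibrium. No second gate is visited, and

$$\mu^E(s_{j,0})=\frac{w_j}H,\qquad\mu^E(s_{j,t})=\frac{w_j(\gamma\kappa)^t}{CH}\quad(1\le t\le k).$$

In particular, $2\mu^E(s_{j,k})\le w_jZ$.

*The learned policy.* Player 1 follows the expert in the corridors and stops at all its gates. The others always go. On visited states, the only errors are those of each player $j\ge2$ at $s_{j,k}$. The BC error is therefore at most $\epsilon$.

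*Coverage.* For $j\ge2$, the best response $\pi_j^E$ is $(\alpha,1,0)$-covered because $\gamma^{1/\alpha}\le\gamma$.

For player 1, let $\sigma'$ equal $\sigma$, except that it vanishes at $s_{1,k}$. Then $2\langle d\rangle\le w_1Z=\delta$. The measure $\mu^{(\alpha)}_{\sigma'\times\pi^E_{-1}}$ equals $w_j(\gamma\kappa)^t/H\le C\mu^E(s_{j,t})$ at $s_{j,t}$ for $t\le k$. It vanishes at the second gates and at $z_+$. At $z_-$ it is at most $\gamma^{k+1}$, while $\mu^E(z_-)\ge\gamma^{k+1}$ because the expert is in $z_-$ from time $k+1$ on. So $\sigma$ is $(\alpha,C,\delta)$-covered.

If $C=1$ and $\delta=0$, then track 1 is unvisited and $\kappa\sigma\le\pi_1^E$ on $\mathcal S^+$. The expert is then $\kappa$-dominant.

*The gap.* Under $\pi$, player 1 never reaches $z_+$. Switching to $\sigma$ earns $+1$ from time $k+1$ on, a gain of $2H\gamma^{k+1}\ge2\gamma^2Hp^\alpha$.

**Proof of (b).** Take $k=0$, so there are no corridors, and keep the behavior of $\pi^E$ and $\pi$ at the gates. Add a track $0$ whose two gates both belong to player 1. On this track the expert goes at both gates, while $\pi$ stops at the first and goes at the second.

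Let $\zeta=\min\{1,2/(H(n\epsilon+\delta))\}$. Use initial weights $w_1=\zeta H\delta/2$ and $w_j=\zeta H\epsilon/2$ for $j\in\{0,2,\dots,n\}$, with the remaining mass on $z_-$.

The expert is again a Nash equilibrium, and it is dominant when $w_1=0$. Each player has BC error $\zeta\epsilon\le\epsilon$. The best response $\sigma$ differs from $\pi_1^E$ only at $s_{1,0}$, so $\langle\|\sigma-\pi_1^E\|_1\rangle=\zeta\delta\le\delta$. For $j\ge2$, the policy $\pi_j^E$ is itself a best response. By switching to $\sigma$, player 1 gains

$$2\gamma H\sum_jw_j=\gamma\min\{2H,(n\epsilon+\delta)H^2\}.\qquad∎$$

## Appendix C. Proofs for regularized games

### C.1 The regularized value gap

**Lemma 3.** *Under the hypotheses of Theorem 4,*

$$V_{i,\tau}^{\pi^E}(\nu_0)-V_{i,\tau}^\pi(\nu_0)\le(n+1+n\tau\log A)\,\epsilon H^2.$$

*Proof.* Write $\ell=\log A$ and $q(s,a)=r_i(s,a)+\gamma\sum_{s'}P(s'|s,a)V_{i,\tau}^\pi(s')$. Let $\operatorname{Ent}$ denote Shannon entropy. By (2) with $f=V_{i,\tau}^\pi$, the left side equals

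$$H\Big\langle\sum_a(\pi^E-\pi)(a|\cdot)\,q(\cdot,a)\Big\rangle+H\tau\big\langle\operatorname{Ent}(\pi_i^E)-\operatorname{Ent}(\pi_i)\big\rangle.$$

The function $q$ takes values in $[-H-\gamma H\tau\ell,\,H]$. The first term is therefore at most $\frac{n\epsilon H}2(2H+\gamma H\tau\ell)$.

For the second term, let $g(x)=-x\log x$ on $[0,1]$. If $x>x'$, then $g(x)-g(x')\le(x-x')\log(1/x)$. If $x<x'$, then $g(x)-g(x')\le x'-x$. Summing over actions and using (4), we get on $\mathcal S^+$

$$\tau\big(\operatorname{Ent}(\pi_i^E)-\operatorname{Ent}(\pi_i)\big)\le(2H+\tau\ell+\tau)\,h_i.$$

The two terms add up to at most $\frac{\epsilon H}2\big[2(n+1)H+\tau(n\gamma H\ell+\ell+1)\big]$. We have $n\gamma H+1\le nH$ and $1\le2\ell\le nH\ell$. The bracket is thus at most $2(n+1)H+2nH\tau\ell$. ∎

### C.2 Proof of Theorem 5

**The game.** The states are $s_1,\dots,s_n$ and three absorbing states $z_+,z_-,z_0$. Only the action of player $j$ matters at $s_j$. At $s_1$, *go* leads to a uniform state among $s_2,\dots,s_n$, and *stop* leads to $z_0$. At $s_j$ with $j\ge2$, *go* leads to $z_+$ and *stop* leads to $z_-$.

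Player 1 receives $1$ on transitions into $z_+$ and $b\in[-1,1]$ on transitions into $z_0$, self-loops included. All other transitions pay $-1$. The other players receive the negative of this. The game starts at $s_1$ with probability $w$, and otherwise at $z_-$. We choose $b$ and $w$ below.

**The expert.** Backward induction gives a $\tau$-equilibrium in which players act uniformly wherever their action is irrelevant. Player $j\ge2$ goes at $s_j$ with probability $\xi=1/(1+e^{2H/\tau})$. At $s_1$, player 1 has action values $-H+2\gamma H\xi$ for going and $bH$ for stopping.

Put $y=2\gamma H/\tau$ and $y'=(1-\xi)y$. As $b$ varies, the probability $\phi$ that player 1 goes takes every value in $[\phi_0,1/2]$, where

$$\phi_0=\frac1{1+e^{y'+2/\tau}}.$$

Let $\theta'=\theta/(1-\xi)\le1/2$. Choose $b$ so that $\phi=\max(\theta',\phi_0)$, and set $w=\theta'/\phi$.

**The learned policy.** Let $\pi$ equal the expert, except that each player $j\ge2$ goes surely at $s_j$. Since $\mu^E(s_j)=\gamma\theta'/((n-1)H)$, the BC error is $2(1-\xi)\mu^E(s_j)=\epsilon$.

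**The gap.** This change raises player 1's value of going by $\tau y'$. At $s_1$, the optimal value rises by $\tau\log(1+\phi(e^{y'}-1))$, while the value of $\pi_1$ rises by $\phi\tau y'$. We have $w\phi\tau y'=\theta\tau y=(n-1)\epsilon H^2$, so

$$\operatorname{NashGap}_\tau(\pi)\ge w\tau\log\big(1+\phi(e^{y'}-1)\big)-(n-1)\epsilon H^2. \tag{6}$$

Let $c_1=e^{2/\tau}\log(1+e^{-2/\tau})$, which lies in $[\log2,1]$. We claim that

$$w\log\big(1+\phi(e^{y'}-1)\big)\ge c_1\log\big(1+\theta'(e^{y'}-1)\big).$$

This is clear if $w=1$. Otherwise $\phi=\phi_0$, so $\phi(e^{y'}-1)\le e^{-2/\tau}$. By concavity the left side is then at least $c_1\theta'(e^{y'}-1)$, which proves the claim.

Next,

$$\theta'(e^{y'}-1)=\theta y\int_0^1e^{y'v}\,dv\ge e^{-\xi y}\,\theta\,(e^y-1)=e^{-\xi y}\,\theta L.$$

By concavity again, the first term of (6) is at least $c_0\,\tau\log(1+\theta L)=c_0\Psi((n-1)\epsilon)$, where $c_0=c_1e^{-\xi y}$.

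Finally, put $v=2H/\tau$. Then $\xi y\le v/(1+e^v)<0.3$, so $c_0\ge e^{-0.3}\log2>1/2$. As $\tau\to0$, we have $c_1\to1$ and $\xi y\to0$, and hence $c_0\to1$. ∎
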